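# Exact Asymptotics of the Gaussian Channel above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study block codes for the Gaussian channel under a per-codeword power constraint and the average error criterion. We prove that, at bounded rates that stay a fixed distance above the critical rate, no code is larger than Shannon's random spherical code with the same error probability by more than a factor $1+o(1)$. One formula covers the central limit, moderate deviations and large deviations regimes. In the first two, the maximum code size is asymptotic to $e^{-\gamma}$ times Shannon's cone-packing bound, where $\gamma$ is Euler's constant. This determines the constant term of the normal approximation and the exact pre-factor of the optimal error probability. The converse rests on a Poisson bound for unions of spherical caps.

## I. INTRODUCTION

Random coding attains the capacity of the Gaussian channel, its dispersion, and its error exponent at high rates. These facts leave open the possibility that a carefully designed code has a constant factor more codewords than a random one with the same block length and error probability. We ask whether this can happen for long codes, and we show that above the critical rate it cannot.

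Let $M^*(n,\epsilon)$ denote the largest size of a code with block length $n$ and error probability at most $\epsilon$. For fixed $\epsilon$, the Gaussian counterpart of Strassen's theorem [2] is

$$\log M^*(n,\epsilon)=nC-\sqrt{nV}\,\Phi^{-1}(1-\epsilon)+\tfrac12\log n+O(1),$$

by the work of Hayashi [3], Polyanskiy *et al.* [4], and Tan and Tomamichel [5]. Yavas *et al.* [6] confined the last term to an interval of length $1+C$ nats. Moulin [7] obtained bounds with a constant gap for channels with finitely many inputs.

At a fixed rate between the critical rate and capacity, Shannon [1] showed that his cone-packing and random coding bounds on the error probability differ by a constant factor. For symmetric discrete channels the order of the pre-factor is known as well [10], and Honda [11] found the exact asymptotics of i.i.d. random coding. These results do not identify the constant achieved by the best codes.

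Between the two regimes lie the moderate deviations, studied by Altuğ and Wagner [8] for discrete channels and by Polyanskiy and Verdú [9] for the Gaussian channel. In [8, Remark 2.2 and footnote 5], Altuğ and Wagner ask how the pre-factor $K(R)$ of their sphere-packing bound varies with the rate. They argue heuristically that it should grow like $1/(C-R)$ if the regimes are to fit together.

For the Gaussian channel we determine the pre-factor of the optimal error probability itself, uniformly in the rate. If $-\rho$ is the slope of the reliability function, then the optimal error probability is asymptotic to $\Gamma(1-\rho)$ times the cone-packing bound. Our estimate remains sharp as $\rho\to0$, where it shows that the cone-packing bound overstates $\log M^*(n,\epsilon)$ by $\gamma+o(1)$ nats, with $\gamma=0.5772\ldots$

The direct part is an evaluation of Shannon's ensemble. The contribution of the paper is the converse. For codewords of equal energy, the cone-packing bound already coincides with the minimax meta-converse [12], so the missing constant must come from the fact that spherical caps cannot tile a sphere. We prove that in high dimension they cannot even cover more of it than independently placed caps do. Erdős, Few and Rogers [13] bounded the overlap in partial coverings of Euclidean space, and Hoehner and Kur [14] have studied the optimality of random caps. The result of theirs that we know concerns antipodal families of subexponentially many caps, whereas coding requires arbitrary families of exponentially many. Our proof uses the Gaussian comparison method of Plackett, Slepian and Berman [15]–[17]. The idea that random displacements force a Poisson law is familiar from competing particle systems [18].

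The argument uses the continuity of the noise. It does not cover discrete channels, nor rates at or below the critical rate.

Section II contains the definitions and the results. The direct part, the converse and their corollaries are proved in Sections III-A, III-B and III-C. The auxiliary results are proved in the appendices.

**Notation:** Vectors are written in boldface and logarithms are natural. The uniform probability measure on the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$ is $\nu$, and $|\mathbb S^{n-1}|$ is the area of that sphere. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi:=1-\Phi$. We write $x_+:=\max\{x,0\}$.

## II. DEFINITIONS, STATEMENT OF THE MAIN RESULT AND THE AUXILIARY RESULTS

### A. Definitions

Fix $P>0$ and put $A:=\sqrt{nP}$. The channel is $\mathbf Y=\mathbf x+\mathbf Z$, where $\mathbf Z$ is standard Gaussian in $\mathbb R^n$. Its transition density is $W(\mathbf y|\mathbf x)$, and its capacity and dispersion are

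$$C:=\tfrac12\log(1+P),\qquad V:=\frac{P(2+P)}{2(1+P)^2}.$$

An $(n,M)$ *code* consists of a decoder and codewords $\mathbf x_1,\dots,\mathbf x_M$ with $\|\mathbf x_j\|\le A$. Let $\bar e^*(n,M)$ be the least average error probability of such a code. Let $\bar e_{\rm r}(n,M)$ be the expected error probability of maximum likelihood decoding when the codewords are independent and uniform on the sphere of radius $A$. The largest values of $M$ for which these two quantities are at most $\epsilon$ are $M^*(n,\epsilon)$ and $M_{\rm r}(n,\epsilon)$.

Define

$$\Omega_n(c):=\nu\{\mathbf s:s_1>c\},\qquad \omega_n:=-\Omega_n',\qquad \ell_n:=-\log\Omega_n .$$

Let $\Theta$ be the angle between $\mathbf x$ and $\mathbf x+\mathbf Z$ when $\|\mathbf x\|=A$, and put $L_n:=\ell_n(\cos\Theta)$. Denote the distribution function and density of $L_n$ by $F_n$ and $f_n$. Shannon's *cone-packing bound* [1] says that a code whose codewords all have norm $A$ has error probability at least $F_n(\log M)$. The corresponding bound on the code size is

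$$M_{\rm SP}(n,\epsilon):=\exp F_n^{-1}(\epsilon).$$

For $c\ge0$ and $R>0$, let

$$g(c):=\tfrac12\left(\sqrt P\,c+\sqrt{Pc^2+4}\right),\qquad c_R:=\sqrt{1-e^{-2R}},\qquad g_R:=g(c_R),$$

so that $g(c)^2=1+\sqrt P\,c\,g(c)$. Define

$$\mathrm E_{\rm SP}(R):=R+\frac P2-\frac{\sqrt P\,c_Rg_R}{2}-\log g_R,\qquad \rho(R):=\frac{\sqrt P\,g_R(1-c_R^2)}{c_R}-1. \tag{1}$$

For $R\le C$, the first of these is Shannon's sphere-packing exponent. We use the same formula above capacity. Direct calculation gives $\mathrm E_{\rm SP}'=-\rho$, $\mathrm E_{\rm SP}(0+)=P/2$, $\mathrm E_{\rm SP}(C)=\rho(C)=0$ and $\rho'(C)=-1/V$.

Since $g(c)/c$ is decreasing, $\rho$ decreases strictly from $\infty$ to $-1$. The *critical rate* $R_{\rm cr}<C$ is the solution of $\rho(R)=1$. Finally, for $\rho<1$ let

$$\kappa(\rho):=\frac{\Gamma(1-\rho)-1}{\rho},$$

extended continuously by $\kappa(0):=\gamma$.

### B. Statement of the Main Result

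Both theorems concern integers $\{M_n\}$ whose rates $R_n:=\frac1n\log M_n$ satisfy

$$R_{\rm cr}<\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}R_n<\infty. \tag{2}$$

In particular, $R_n$ may approach $C$ from either side at any speed.

*Theorem 2.1:* If (2) holds, then

$$\bar e_{\rm r}(n,M_n)=F_n(nR_n)+f_n(nR_n)\left[\kappa(\rho(R_n))+o(1)\right]. \tag{3}$$

*Theorem 2.2:* If (2) holds, then

$$\bar e^*(n,M_n)\ge F_n(nR_n)+f_n(nR_n)\left[\kappa(\rho(R_n))-o(1)\right]. \tag{4}$$

Since $\bar e^*\le\bar e_{\rm r}$, the expansion (3) also holds for $\bar e^*$. It has three consequences.

*Corollary 2.1:* (Code size). Let $\epsilon_n\in(0,1)$, and suppose that $\frac1n\log M_{\rm SP}(n,\epsilon_n)\to R\in(R_{\rm cr},\infty)$. Then, with $\rho=\rho(R)$,

$$\lim_{n\to\infty}\frac{M^*(n,\epsilon_n)}{M_{\rm SP}(n,\epsilon_n)}=\lim_{n\to\infty}\frac{M_{\rm r}(n,\epsilon_n)}{M_{\rm SP}(n,\epsilon_n)}=\Gamma(1-\rho)^{-1/\rho}, \tag{5}$$

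where the right side means $e^{-\gamma}$ if $\rho=0$. In particular, both limits equal $e^{-\gamma}$ whenever $\log[\epsilon_n(1-\epsilon_n)]=o(n)$.

*Corollary 2.2:* (Constant term). Fix $\epsilon\in(0,1)$ and let $z:=\Phi^{-1}(1-\epsilon)$. Then

$$\begin{aligned}\log M^*(n,\epsilon)={}&nC-\sqrt{nV}\,z+\tfrac12\log n+\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)}\,z^2\\&+\frac{P(9+5P)}{6(1+P)(2+P)}+\frac12\log\frac{2\pi P}{(1+P)^2}-\gamma+o(1).\end{aligned} \tag{6}$$

*Corollary 2.3:* (Pre-factor). For $R>R_{\rm cr}$ with $R\ne C$, define

$$K(R):=\frac{\Gamma(1-\rho(R))}{|\rho(R)|}\sqrt{\frac2{1+g_R^2}}\,\left[2\pi c_R^2(1-c_R^2)\right]^{-(1+\rho(R))/2}.$$

If (2) holds and $\sqrt n\,(C-R_n)\to\infty$, then

$$\bar e^*(n,M_n)=(1+o(1))\,K(R_n)\,n^{-(1+\rho(R_n))/2}\,e^{-n\mathrm E_{\rm SP}(R_n)}. \tag{7}$$

If (2) holds and $\sqrt n\,(R_n-C)\to\infty$, then the same formula gives $1-\bar e^*(n,M_n)$.

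*Remark 2.1:* As $R\uparrow C$, we have $K(R)\sim\sqrt{V/(2\pi)}\,/(C-R)$, which is the growth anticipated in [8]. At a fixed rate in $(R_{\rm cr},C)$, Shannon's bounds for equal-energy codes correspond to the constants $1$ and $1/(1-\rho)$ in place of $\Gamma(1-\rho)$. Thus neither is attained. In (6), the coefficient of $z^2$ is the channel skewness computed in [6]. What is new is that the remainder tends to zero. $\diamond$

*Remark 2.2:* The cone-packing bound treats caps of total measure $\delta$ as though their union could have measure $\min\{1,\delta\}$. The caps around random codewords cover a fraction $1-e^{-\delta}$ of the sphere. The term $f_n\kappa$ in (3) is the integrated difference of these two functions. Near capacity it has order $n^{-1/2}$, so it is negligible as a fraction of the error probability, but it changes the code size by a constant factor. $\diamond$

### C. Auxiliary Results

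For $r>0$ and $c\in\mathbb R$, put

$$\phi(r,c):=(2\pi)^{-n/2}e^{-(r^2-2Arc+A^2)/2},\qquad \lambda_n(c):=\int_{\mathbb R^n}\phi(\|\mathbf y\|,c)\,d\mathbf y .$$

If $\|\mathbf x\|=A$ and $\|\mathbf s\|=1$, then $W(r\mathbf s|\mathbf x)=\phi(r,\langle\mathbf s,\mathbf x\rangle/A)$. Hence $\cos\Theta$ has density $\lambda_n\omega_n$, and

$$f_n(\ell_n(c))=\Omega_n(c)\lambda_n(c),\qquad -1<c<1. \tag{8}$$

*Lemma 2.1:* Let $\rho_n:=(\log f_n)'$, and let $\mathcal I\subset(0,\infty)$ be compact. The following hold, with estimates that are uniform in $R\in\mathcal I$.

1) For $0<c<1$, we have $\omega_n(c)/\Omega_n(c)\ge(n-1)c/(1-c^2)$.

2) $\rho_n\ge-1$ on $(0,\infty)$, and $\rho_n(nR)=\rho(R)+O((\log n)/n)$.

3) $\sup_{t\ge nR}\rho_n(t)\le\rho(R)+O((\log n)/n)$.

4) $f_n(nR)\sim\sqrt{2/(1+g_R^2)}\,\left[2\pi nc_R^2(1-c_R^2)\right]^{-(1+\rho(R))/2}e^{-n\mathrm E_{\rm SP}(R)}$.

5) Let $R_n\in\mathcal I$. If $\sqrt n(C-R_n)\to\infty$, then $F_n(nR_n)\sim f_n(nR_n)/\rho(R_n)$. If $\sqrt n(R_n-C)\to\infty$, then $1-F_n(nR_n)\sim f_n(nR_n)/|\rho(R_n)|$.

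*Proof:* See Appendix A. These are uniform versions of estimates in [1]. ∎

The next result is the geometric content of the converse.

*Lemma 2.2:* (Poisson bound for caps). For any $0<c_0<c_1<1$ there is a sequence $\eta_n\to0$ with the following property. Let $E_j=\{\mathbf s\in\mathbb S^{n-1}:\langle\mathbf s,\mathbf x_j\rangle>b_j\}$ be finitely many caps, with $\|\mathbf x_j\|=1$ and $b_j\in[c_0,c_1]$. Then

$$\nu\Big(\bigcup_jE_j\Big)\le1-\exp\Big\{-\sum_j\nu(E_j)\Big\}+\eta_n. \tag{9}$$

*Proof:* See Appendix B. ∎

## III. PROOF OF THE RESULTS

Every subsequence of $\{R_n\}$ has a convergent subsequence. In proving the theorems we may therefore assume that $R_n\to R\in(R_{\rm cr},\infty)$. Write $M:=M_n$, $\rho:=\rho(R)$ and $f:=f_n(nR_n)$, and fix $\bar\rho\in(\max\{\rho,0\},1)$. Items 2) and 3) of Lemma 2.1 give

$$\frac{f_n(nR_n+v)}{f}\to e^{\rho v}\quad\text{locally uniformly in }v, \tag{10}$$

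and, for all large $n$,

$$\frac{f_n(nR_n+v)}{f}\le\begin{cases}e^{\bar\rho v},&v\ge0,\\ e^{|v|},&v\le0.\end{cases} \tag{11}$$

### A. Proof of Theorem 2.1

Condition on the transmitted codeword and the output. For each competing codeword, apply $\Omega_n$ to the cosine of its angle with the output. This gives $M-1$ independent uniform variables on $[0,1]$. Up to a null event, an error occurs exactly when their minimum $U$ is less than $e^{-L_n}$. Thus, with $G_M:=-\log(MU)$,

$$\bar e_{\rm r}(n,M)=\mathbb E\,F_n(nR_n+G_M).$$

By Fubini's theorem,

$$\begin{aligned}\mathbb E\,F_n(nR_n+G_M)-F_n(nR_n)={}&\int_0^\infty f_n(nR_n+v)\Pr\{G_M>v\}\,dv\\&-\int_0^\infty f_n(nR_n-v)\Pr\{G_M<-v\}\,dv .\end{aligned}$$

The variables $G_M$ converge in law to a Gumbel variable $G$, for which $\Pr\{G\le v\}=\exp(-e^{-v})$ and $\mathbb Ee^{\rho G}=\Gamma(1-\rho)$. Moreover,

$$\Pr\{G_M>v\}\le e^{-v},\qquad \Pr\{G_M<-v\}=(1-e^v/M)_+^{M-1}\le e^{-e^v/2}.$$

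By (10), (11) and dominated convergence, the difference of integrals above, divided by $f$, tends to $\mathbb E\int_0^Ge^{\rho v}dv=\kappa(\rho)$. This proves (3). ∎

The variable $G$ obeys the same tail bounds. Hence the same argument gives

$$\mathbb E\left[1-\exp(-Me^{-L_n})\right]=\mathbb E\,F_n(nR_n+G)=F_n(nR_n)+f\,[\kappa(\rho)+o(1)], \tag{12}$$

which we shall need in the converse.

### B. Proof of Theorem 2.2

Consider any $(n,M)$ code, with error probability $\bar e$. The proof has four steps. We first express $\bar e$ through overlaps of caps, and then show that Lemma 2.2 applies to the relevant caps. The third step deals with codewords of less than full power. Shannon's device of adding a coordinate cannot be used for this, since it costs a constant number of nats. The last step evaluates the resulting integral.

*Step 1: Overlaps of caps.* Define a measure on $(0,\infty)\times\mathbb R$ by

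$$\mu(dr,dc):=|\mathbb S^{n-1}|\,r^{n-1}\,\frac{\partial\phi}{\partial c}(r,c)\,dr\,dc .$$

Then $\mu\{c\le t\}=\lambda_n(t)$. Since $\phi(r,\cdot)$ increases from $0$ to $\infty$, polar coordinates give, for any measurable $q\ge0$,

$$\int_{\mathbb R^n}q(\mathbf y)\,d\mathbf y=\int\nu\{\mathbf s:q(r\mathbf s)>\phi(r,c)\}\,d\mu. \tag{13}$$

Let

$$E_j(r,c):=\{\mathbf s:W(r\mathbf s|\mathbf x_j)>\phi(r,c)\},\qquad \delta(r,c):=\sum_j\nu(E_j),\qquad u(r,c):=\nu\Big(\bigcup_jE_j\Big).$$

If every codeword had norm $A$, then $\delta(r,c)$ would equal $\delta^*(c):=M\Omega_n(c)$. By (13), $\int\delta\,d\mu=\int\delta^*d\mu=M$. Every decoder satisfies $M(1-\bar e)\le\int\max_jW(\mathbf y|\mathbf x_j)\,d\mathbf y=\int u\,d\mu$. Therefore

$$M\bar e\ge\int(\delta-u)\,d\mu,\qquad\text{where }\ \delta-u\ge(\delta-1)_+. \tag{14}$$

*Step 2: Applying the Poisson bound.* Fix $B>1$. For large $n$, define $c_-<c_+$ by $\delta^*(c_-)=B$ and $\delta^*(c_+)=1/B$. Both tend to $c_R$ (cf. (22) in Appendix A). By (8) and (11),

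$$\lambda_n(c_-)\le Mf,\qquad \lambda_n(c_+)\le B^2Mf. \tag{15}$$

We claim that $2g_Rc_R>\sqrt P$. This is clear if $g_Rc_R\ge\sqrt P$. Otherwise,

$$g_R^2(1-c_R^2)=1+g_Rc_R(\sqrt P-g_Rc_R)>1,$$

and $\rho<1$ in (1) gives $2g_Rc_R>\sqrt P\,g_R^2(1-c_R^2)>\sqrt P$. Since also $g_R>\sqrt P\,c_R$, we can fix $g_1$ with

$$\max\left\{\sqrt P\,c_R,\ \frac{\sqrt P}{2c_R}\right\}<g_1<g_R .$$

Put $r_1:=g_1\sqrt n$. There is a constant $c_0\in(0,c_R)$ such that, for large $n$, we have $r_1\ge Ac_+$ and $c_--A/(2r_1)\ge c_0$.

Suppose that $r\ge r_1$ and $c\in[c_-,c_+)$, and let $a:=\|\mathbf x_j\|\le A$. The set $E_j(r,c)$ is defined by

$$2r\langle\mathbf s,\mathbf x_j\rangle>2Arc-A^2+a^2,$$

and $2Arc-A^2>0$. It is therefore empty if $a=0$. Otherwise it is a cap whose threshold satisfies

$$\frac{2Arc-A^2+a^2}{2ra}\ge c-\frac A{2r}\ge c_0 .$$

Fix $c_1\in(c_R,1)$. The caps with thresholds above $c_1$ have total measure at most $M\Omega_n(c_1)$, which tends to zero. Lemma 2.2 applies to the remaining caps. Hence, with $h(t):=t-1+e^{-t}$ and $\eta_n':=\eta_n+M\Omega_n(c_1)\to0$,

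$$\delta-u\ge h(\delta)-\eta_n'\qquad\text{for }r\ge r_1,\ c\in[c_-,c_+). \tag{16}$$

*Step 3: Comparison with full power.* Define

$$(h_B(c),\,k(c)):=\begin{cases}(\delta^*(c)-1,\ 1),&c<c_-,\\ (h(\delta^*(c)),\ h'(\delta^*(c))),&c_-\le c<c_+,\\ (0,\ 0),&c\ge c_+.\end{cases}$$

The function $k$ is nonincreasing and right-continuous. Thus $k(c)=\Pr\{T>c\}$ for a random variable $T$ with values in $[c_-,c_+]$. Let

$$\tilde\phi(r,c):=\sup_{r'\ge r}\phi(r',c),\qquad \tilde k(r,c):=\Pr\{\tilde\phi(r,T)>\phi(r,c)\}.$$

Then $k\le\tilde k\le1$. Moreover, $\tilde k=k$ for $r\ge r_1$, because $\phi(\cdot,T)$ decreases beyond $AT\le r_1$.

We claim that, for all $(r,c)$,

$$\delta-u\ \ge\ h_B+\tilde k\,(\delta-\delta^*)-\eta_n'\mathbf 1\{c<c_+\}-\tilde k\,\mathbf 1\{r<r_1\}. \tag{17}$$

If $r\ge r_1$ and $c\in[c_-,c_+)$, this follows from (16) and the convexity of $h$. If $r\ge r_1$ and $c$ lies outside this interval, it follows from $\delta-u\ge(\delta-1)_+$. If $r<r_1$, then

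$$\delta-u\ge\tilde k(\delta-1)=\tilde k\delta^*+\tilde k(\delta-\delta^*)-\tilde k,$$

and $\tilde k\delta^*\ge k\delta^*\ge h_B$ because $h(t)\le th'(t)$. This proves (17).

The second term on the right of (17) has a nonnegative integral. Indeed, by (13),

$$\int\tilde k\,\nu(E_j)\,d\mu=\mathbb E\int_{\mathbb R^n}\min\{W(\mathbf y|\mathbf x_j),\ \tilde\phi(\|\mathbf y\|,T)\}\,d\mathbf y .$$

Each superlevel set of this minimum is the intersection of a ball centered at $\mathbf x_j$ with a ball centered at the origin. The radii do not depend on $\mathbf x_j$, and the volume of the intersection is nonincreasing in $\|\mathbf x_j\|$. So the integral is smallest when $\|\mathbf x_j\|=A$. Summing over $j$ gives

$$\int\tilde k\,(\delta-\delta^*)\,d\mu\ge0. \tag{18}$$

Next consider the last term of (17). Since $T\le c_+$, its integral is at most $\int_{\|\mathbf y\|<r_1}\tilde\phi(\|\mathbf y\|,c_+)\,d\mathbf y$ in absolute value. Up to a factor independent of $r$, the function $r^{n-1}\tilde\phi(r,c_+)$ equals

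$$p(r):=r^{n-1}e^{-(r-Ac_+)_+^2/2}.$$

This function is log-concave. Its mode $r_0$ satisfies $r_0^2=n-1+Ac_+r_0$, so $r_0=(g_R+o(1))\sqrt n$. We have $(\log p)''\le-1$ on $[r_1,r_0]$ and $(\log p)''\ge-2$ on $[r_0,\infty)$. On the latter interval, $\tilde\phi(\cdot,c_+)=\phi(\cdot,c_+)$. Consequently,

$$\frac1{\lambda_n(c_+)}\int_{r<r_1}\tilde k\,d\mu\le\frac{r_1\,p(r_1)}{\int_{r_0}^\infty p(r)\,dr}\le\frac{2r_1}{\sqrt\pi}\,e^{-(r_0-r_1)^2/2}\to0. \tag{19}$$

Combining (14), (15) and (17)–(19), we obtain, for fixed $B$,

$$M\bar e\ge\int h_B\,d\mu-o(Mf), \tag{20}$$

where the remainder does not depend on the code.

*Step 4: Evaluation.* We have $h(\delta^*(c))=M\int_{-1}^1\mathbf 1\{t>c\}\,h'(\delta^*(t))\,\omega_n(t)\,dt$. By Fubini's theorem,

$$\int h(\delta^*)\,d\mu=M\int_{-1}^1h'(\delta^*(t))\,\omega_n(t)\lambda_n(t)\,dt=M\,\mathbb E\left[1-\exp(-Me^{-L_n})\right].$$

It remains to compare $h_B$ with $h(\delta^*)$. On $\{c<c_-\}$ they differ by at most $e^{-B}$, which contributes at most $e^{-B}Mf$ by (15). On $\{c\ge c_+\}$, the same use of Fubini's theorem, together with $h'(t)\le t$ and (11), gives

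$$\int_{c\ge c_+}h(\delta^*)\,d\mu\le M\int_{\log B}^\infty e^{-v}f_n(nR_n+v)\,dv\le Mf\,\frac{B^{\bar\rho-1}}{1-\bar\rho}.$$

Substituting these estimates and (12) into (20) yields

$$\liminf_{n\to\infty}\frac{\bar e^*(n,M)-F_n(nR_n)}{f}\ge\kappa(\rho)-e^{-B}-\frac{B^{\bar\rho-1}}{1-\bar\rho}.$$

Letting $B\to\infty$ proves (4). ∎

### C. Proof of the Corollaries

For Corollary 2.1, let $t_n:=F_n^{-1}(\epsilon_n)$, fix $v\in\mathbb R$, and take $M_n:=\lceil e^{t_n+v}\rceil$. By the theorems and (10), both $\bar e^*(n,M_n)$ and $\bar e_{\rm r}(n,M_n)$ equal

$$\epsilon_n+f_n(t_n)\left[\frac{e^{\rho v}\,\Gamma(1-\rho)-1}{\rho}+o(1)\right],$$

where the fraction means $v+\gamma$ if $\rho=0$. The fraction is strictly increasing in $v$, and it vanishes when $e^v$ equals the right side of (5). Both error probabilities are nondecreasing in $M$; for $\bar e^*$, this follows by deleting the worst codeword. Hence (5) holds.

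By items 4) and 5) of Lemma 2.1, $F_n(nR)$ is exponentially small for $0<R<C$, and $1-F_n(nR)$ is exponentially small for $R>C$. Thus $\log[\epsilon_n(1-\epsilon_n)]=o(n)$ implies $t_n/n\to C$. This gives the last assertion of Corollary 2.1.

Corollary 2.2 follows from Corollary 2.1 and the expansion of $\log M_{\rm SP}(n,\epsilon)$ in Appendix C. Corollary 2.3 follows by substituting items 4) and 5) of Lemma 2.1 into the theorems and using $1/\rho+\kappa(\rho)=\Gamma(1-\rho)/\rho$. ∎

## APPENDIX A
### PROOF OF LEMMA 2.1

We have $\omega_n(c)=\omega_n(0)(1-c^2)^{(n-3)/2}$, with $\omega_n(0)\sim\sqrt{n/(2\pi)}$. For $0<c<1$, integration by parts gives

$$\int_c^1(1-t^2)^{\frac{n-3}2}dt=\frac{(1-c^2)^{\frac{n-1}2}}{(n-1)c}-\int_c^1\frac{(1-t^2)^{\frac{n-1}2}}{(n-1)t^2}\,dt .$$

The last integral is at most $1/((n-1)c^2)$ times the first. Hence

$$\frac{(n-1)c}{1-c^2}\le\ell_n'(c)=\frac{\omega_n(c)}{\Omega_n(c)}\le\frac{(n-1)c+1/c}{1-c^2}, \tag{21}$$

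which contains item 1). It also follows that, uniformly for $R$ in compact subsets of $(0,\infty)$,

$$\ell_n(c_R)=nR+\tfrac12\log\left[2\pi nc_R^2(1-c_R^2)\right]+o(1). \tag{22}$$

In particular, $\ell_n^{-1}(nR)=c_R+O((\log n)/n)$.

Next, $\lambda_n'(c)/\lambda_n(c)=A\bar r$, where $\bar r$ is the mean of the density proportional to $r^{n-1}e^{-r^2/2+Acr}$ on $(0,\infty)$. Integration by parts shows that the second moment of this density is $n+Ac\bar r$. Its logarithm has second derivative at most $-1$, so its variance is at most $1$ [19]. Therefore $n-1\le\bar r^2-Ac\bar r\le n$. Uniformly for $c\in[0,1]$, this gives

$$n\sqrt P\,g(c)-O(1)\le\frac{\lambda_n'(c)}{\lambda_n(c)}\le n\sqrt P\,g(c). \tag{23}$$

By (8),

$$1+\rho_n(\ell_n(c))=\frac{\lambda_n'(c)}{\lambda_n(c)\,\ell_n'(c)}>0,\qquad -1<c<1 .$$

Item 2) now follows from (21)–(23). For every $c\in(0,1)$, the same bounds show that this ratio is at most $\frac n{n-1}\sqrt P\,g(c)(1-c^2)/c$. This upper bound decreases in $c$, which gives item 3).

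For item 4), write

$$\lambda_n(c)=e^{-nP/2}\,\frac{\int_0^\infty t^{-1}e^{n(\log t-t^2/2+\sqrt Pct)}dt}{\int_0^\infty t^{-1}e^{n(\log t-t^2/2)}dt}.$$

The two exponents are strongly concave, with maxima at $t=g(c)$ and $t=1$. Laplace's method gives, uniformly in $R\in\mathcal I$,

$$\lambda_n(c_R)\sim\sqrt{2/(1+g_R^2)}\;e^{n(R-\mathrm E_{\rm SP}(R))}.$$

Together with (8) and (22), this evaluates $f_n$ at $\ell_n(c_R)$. By item 2) and (22), moving the argument to $nR$ multiplies the value by $(1+o(1))[2\pi nc_R^2(1-c_R^2)]^{-\rho(R)/2}$. This is item 4).

For item 5), suppose first that $\sqrt n(C-R_n)\to\infty$. Put $\alpha:=\rho(R_n)$, so that $\alpha\sqrt n\to\infty$. For fixed $J$, item 2) gives $\rho_n(nR_n-v)\sim\alpha$ uniformly for $0\le v\le J/\alpha$. Integrating $f_n$ over this range and then letting $J\to\infty$ yields

$$F_n(nR_n)\ge(1-o(1))f_n(nR_n)/\alpha .$$

For the reverse inequality, choose $R_*\in(0,\min\mathcal I)$ so small that $\mathrm E_{\rm SP}(R_*)-R_*>\max_{\mathcal I\cap(0,C]}\mathrm E_{\rm SP}$. This is possible because $\mathrm E_{\rm SP}$ decreases strictly on $(0,C]$. Since $\lambda_n$ is increasing, (8) gives $F_n(nR_*)\le e^{nR_*}f_n(nR_*)$. By item 4), this is exponentially smaller than $f_n(nR_n)$. On $[nR_*,nR_n]$, item 2) and the monotonicity of $\rho$ give $\rho_n\ge(1-o(1))\alpha$. Integration over this interval gives the reverse inequality.

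If $\sqrt n(R_n-C)\to\infty$, the lower bound on $1-F_n(nR_n)$ follows in the same way, and item 3) gives the upper bound. ∎

## APPENDIX B
### PROOF OF LEMMA 2.2

We first treat half-spaces in Gaussian space. No assumption is made on the correlations.

*Lemma B.1:* Let $\xi_1,\dots,\xi_N$ be jointly Gaussian with zero means and unit variances. Let $a_j\ge a\ge2$, and put $\Lambda:=\sum_j\bar\Phi(a_j)$. Then

$$\Pr\{\xi_j\le a_j\text{ for all }j\}\ge e^{-\Lambda}-\frac{2\Lambda^2}{a}-\Lambda e^{-a/4}. \tag{24}$$

Consequently, this probability is at least $e^{-\Lambda}-\psi(a)$, where $\psi$ is a universal function with $\psi(a)\to0$ as $a\to\infty$.

*Proof:* Put $p_j:=\bar\Phi(a_j)$. Let $\xi_j^s:=\sqrt s\,\xi_j+\sqrt{1-s}\,\xi_j'$, where the $\xi_j'$ are standard Gaussian and independent of each other and of $\boldsymbol\xi$. Define $H(s):=\Pr\{\xi_j^s\le a_j\text{ for all }j\}$, which is continuous on $[0,1]$.

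Let $\sigma_{jk}:=\mathbb E\xi_j\xi_k$, and let $\varphi_2(\cdot,\cdot;t)$ be the standard bivariate normal density with correlation $t$. Plackett's identity [15], [16] states that, for $0<s<1$,

$$H'(s)=\sum_{j<k}\sigma_{jk}\,\varphi_2(a_j,a_k;s\sigma_{jk})\,\Pr\{\xi_l^s\le a_l\ \ \forall l\ne j,k\mid\xi_j^s=a_j,\ \xi_k^s=a_k\}.$$

Only pairs with $\sigma_{jk}<0$ contribute negatively. For such a pair, put $t:=s|\sigma_{jk}|$ and $w:=ta_ja_k/(1-t^2)$. Then

$$t\,\varphi_2(a_j,a_k;-t)\le\frac{t}{\sqrt{1-t^2}}\,\varphi(a_j)\varphi(a_k)\,e^{-w}\le\frac{\varphi(a_j)\varphi(a_k)}{a_ja_k}\,we^{-w}\le\frac4e\,p_jp_k,$$

where the last step uses $\varphi(x)/x\le2\bar\Phi(x)$ for $x\ge1$. Thus $H'(s)\ge-\Lambda^2/s$, and

$$H(1)\ge H(s)-\Lambda^2\log(1/s). \tag{25}$$

Given $\boldsymbol\xi$, the events $\{\xi_j^s>a_j\}$ are independent. Call their conditional probabilities $q_j$, so that $\mathbb Eq_j=p_j$. We have $\prod_j(1-q_j)\ge e^{-\sum_jq_j}-\sum_jq_j^2$. By Jensen's inequality,

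$$H(s)\ge e^{-\Lambda}-\sum_j\mathbb Eq_j^2. \tag{26}$$

Now $\mathbb Eq_j^2$ is the probability that two standard Gaussians with correlation $s$ both exceed $a_j$. In that event their sum exceeds $2a_j$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,

$$\mathbb Eq_j^2\le\bar\Phi\left(a_j\sqrt{2/(1+s)}\right)\le p_j\,e^{-(1-s)a^2/4}.$$

Taking $s=1-1/a$ in (25) and (26) proves (24). As probabilities are nonnegative, the last assertion holds with

$$\psi(a):=\sup_{\Lambda\ge0}\min\{e^{-\Lambda},\ 2\Lambda^2/a+\Lambda e^{-a/4}\}.\qquad∎$$

We now prove Lemma 2.2. The idea is to generate a uniform point of the sphere in two stages, with a second stage so short that the caps act on it as half-spaces. Let $\delta:=\sum_j\nu(E_j)$. Fix $m$ with $c_0\sqrt m/5\ge2$. Every $o(1)$ below refers to $n\to\infty$ with $m$ fixed, and is uniform over the families of caps.

Let $\mathbf S$ be uniform on the sphere. Given $\mathbf S$, let $\mathbf G$ be standard Gaussian in the hyperplane $\mathbf S^\perp$. Put

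$$\tau:=\frac{\sqrt m}{n},\qquad \mathbf S':=\frac{\mathbf S+\tau\mathbf G}{\sqrt{1+\tau^2\|\mathbf G\|^2}},\qquad D:=n\left(\sqrt{1+\tau^2\|\mathbf G\|^2}-1\right).$$

The law of $(\mathbf S,\mathbf S')$ is invariant under the orthogonal group, so it is determined by the law of $\langle\mathbf S,\mathbf S'\rangle$. Hence $\mathbf S'$ is uniform and the pair is exchangeable.

The variable $D$ is independent of $\mathbf S$ and tends to $m/2$ in probability. Choose $\zeta_n\to0$ with $\Pr\{|D-m/2|>\zeta_n\}\le\zeta_n$. With $t_j:=n(\langle\mathbf S,\mathbf x_j\rangle-b_j)$, we have

$$\mathbf S'\in E_j\iff t_j+\sqrt m\,\langle\mathbf G,\mathbf x_j\rangle>b_jD. \tag{27}$$

Call the index $j$ *high* if $t_j>c_0m/4$, *low* if $t_j<-m^2$, and *active* otherwise. This classification depends only on $\mathbf S$.

*High indices.* By item 1) of Lemma 2.1,

$$\Pr\{\text{some }j\text{ is high}\}\le\sum_j\Omega_n\left(b_j+\frac{c_0m}{4n}\right)\le\delta\,e^{-c_0^2m/8}. \tag{28}$$

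*Low indices.* If $\mathbf S\in E_j$, then

$$n(\langle\mathbf S',\mathbf x_j\rangle-b_j)\ge-\sqrt m\,|\langle\mathbf G,\mathbf x_j\rangle|-\frac{m\|\mathbf G\|^2}{2n}.$$

Given $\mathbf S$, the absolute value of the right side has mean at most $\sqrt m+m/2\le2m$. By Markov's inequality, the left side is below $-m^2$ with conditional probability at most $2/m$. Exchanging the roles of $\mathbf S$ and $\mathbf S'$ and summing over $j$ gives

$$\Pr\{\mathbf S'\in E_j\text{ for some low }j\}\le2\delta/m. \tag{29}$$

*Active indices.* Condition on $\mathbf S$, and define

$$d_j:=\sqrt{m(1-\langle\mathbf S,\mathbf x_j\rangle^2)},\qquad \xi_j:=\frac{\sqrt m\,\langle\mathbf G,\mathbf x_j\rangle}{d_j},\qquad a_j:=\frac{b_j(m/2-\zeta_n)-t_j}{d_j}.$$

The $\xi_j$ are jointly Gaussian with zero means and unit variances. For large $n$, we have $m(1-c_1^2)/2\le d_j^2\le m$. It follows that $a_j\ge c_0\sqrt m/5$, and that $a_j$ is bounded above by a constant depending only on $m$ and $c_1$.

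By (27),

$$\Pr\{\mathbf S'\in E_j\mid\mathbf S\}\ge\bar\Phi(a_j+2\zeta_n/d_j)-\zeta_n=(1-o(1))\,\bar\Phi(a_j),$$

where the last step uses the upper bound on $a_j$. Therefore $\Lambda:=\sum_{j\text{ active}}\bar\Phi(a_j)$ satisfies $\mathbb E\Lambda\le(1+o(1))\delta$. Apply Lemma B.1 conditionally on $\mathbf S$, and then Jensen's inequality, to get

$$\Pr\{\xi_j\le a_j\text{ for all active }j\}\ge e^{-(1+o(1))\delta}-\psi(c_0\sqrt m/5). \tag{30}$$

If the event in (30) occurs and $|D-m/2|\le\zeta_n$, then (27) shows that $\mathbf S'$ lies in no active cap.

Since $e^{-(1+o(1))\delta}=e^{-\delta}+o(1)$ uniformly in $\delta\ge0$, combining (28)–(30) yields

$$1-\nu\Big(\bigcup_jE_j\Big)\ge e^{-\delta}-\psi(c_0\sqrt m/5)-\delta\left(e^{-c_0^2m/8}+\frac2m\right)-o(1).$$

Use this bound when $\delta\le\sqrt m$. When $\delta>\sqrt m$, the left side is trivially at least $e^{-\delta}-e^{-\sqrt m}$. Hence the smallest $\eta_n$ for which (9) holds for every family satisfies

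$$\limsup_{n\to\infty}\eta_n\le\psi(c_0\sqrt m/5)+\sqrt m\,e^{-c_0^2m/8}+\frac2{\sqrt m}+e^{-\sqrt m}.$$

Letting $m\to\infty$ completes the proof. ∎

## APPENDIX C
### EXPANSION OF THE CONE-PACKING BOUND

An expansion of this kind appears in [6]; we derive it here for completeness. Fix $\epsilon$, and let $c$ solve $\Pr\{\cos\Theta\le c\}=\epsilon$. Put $k:=c/\sqrt{1-c^2}$. We have $\cot\Theta=(A+Z_1)/\chi$, where $\chi$ is independent of $Z_1$ and has the chi distribution with $n-1$ degrees of freedom. Thus

$$\Pr\{k\chi-Z_1\ge A\}=\epsilon,$$

and $k\to\sqrt P$ by the law of large numbers.

Consider the density of $\sqrt2(\chi-\sqrt{n-2})$, divided by its value at zero. By Taylor's theorem, for $|w|\le n^{1/10}$ it equals

$$\exp\left\{-\frac{w^2}2+\frac{w^3}{6\sqrt{2n}}+O\left(\frac{1+w^4}{n}\right)\right\},$$

and it is at most $e^{-w^2/4}$ for all $w$. The density is therefore within $O(1/n)$, in $L^1$, of $\varphi(w)\big(1+w^3/(6\sqrt{2n})\big)$.

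Put $\sigma^2:=1+k^2/2$, $\beta:=k/(\sqrt2\sigma)$ and $t:=(A-k\sqrt{n-2})/\sigma$. Writing $w^3=(w^3-3w)+3w$ in Hermite polynomials and integrating gives

$$\epsilon=\bar\Phi(t)+\frac{\varphi(t)}{6\sqrt{2n}}\left[\beta^3(t^2-1)+3\beta\right]+O(1/n).$$

Solving for $t$ near $z$ and multiplying by $\sigma$, we find

$$\sqrt{nP}=k\sqrt n+\sigma z+\frac1{\sqrt n}\left[\frac{k^3(z^2-1)}{24\sigma^2}-\frac{3k}4\right]+O(1/n).$$

Hence $k=\sqrt P+k_1/\sqrt n+k_2/n+o(1/n)$, where

$$k_1=-z\sqrt{1+P/2},\qquad k_2=\sqrt P\left[\frac34+\frac{z^2}2-\frac{P(z^2-1)}{12(2+P)}\right].$$

By (22) and $c^2\to P/(1+P)$,

$$\begin{aligned}\log M_{\rm SP}(n,\epsilon)&=\frac n2\log(1+k^2)+\frac12\log\frac{2\pi nP}{(1+P)^2}+o(1)\\&=nC+\frac{\sqrt{nP}\,k_1}{1+P}+\frac{(1-P)k_1^2}{2(1+P)^2}+\frac{\sqrt P\,k_2}{1+P}+\frac12\log\frac{2\pi nP}{(1+P)^2}+o(1).\end{aligned}$$

Substituting $k_1$ and $k_2$ gives the right side of (6) without the term $-\gamma$. ∎
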